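\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A\!\!}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathsf{S}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\os}{\overline{s}}
\newcommand{\op}{\overline{\theta}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\vmin}{\upsilon_{\min}}
\newcommand{\vmax}{\upsilon_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stochastic EM Algorithms with Optimal Monte Carlo Rates\\ for Nonconvex Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how many posterior draws a stochastic Expectation-Maximization (EM) method needs to bring the expected squared gradient below $\epsilon$, in a curved exponential family with bounded statistics and $n$ observations. The two-timescale bounds of \citet{karimi2022} require at least order $n^{2/3}/\epsilon$ iterations and retain Monte Carlo error terms. The best explicit counts of draws known to us are of order $\epsilon^{-2}$. We prove that $O(1/\epsilon)$ draws suffice, uniformly in $n$ and in the dimension, and that this order is optimal. The constant is exponential in a parameter $\kappa$ that measures how far the posterior can move. We also obtain $O(\epsilon^{-3/2})$ with polynomial constants. A lower bound shows that this trade-off is unavoidable: the dimension-free complexity is $\epsilon^{-1}\min\{\epsilon^{-1/2},e^{\Theta(\kappa)}\}$, up to logarithms in the first term.
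\end{abstract}

\section{Introduction}

A latent variable model is usually fitted to observations $y_1,\dots,y_n$ by minimizing the possibly nonconvex penalized risk
\begin{equation}\label{eq:risk}
\overline{\mathcal L}(\theta)=\Pen(\theta)-\frac1n\sum_{i=1}^n\log g(y_i;\theta),\qquad g(y_i;\theta)=\int_{\Zset}f(z,y_i;\theta)\,\mu(dz),
\end{equation}
over $\theta\in\Theta$. We work with a curved exponential family,
\begin{equation}\label{eq:exp}
f(z,y_i;\theta)=\nu(z,y_i)\exp\big(\ip{S(z,y_i)}{\phi(\theta)}-\psi(\theta)\big),\qquad S(z,y_i)\in\R^d,
\end{equation}
where $0<\int\nu(z,y_i)\mu(dz)<\infty$. Write $p(z|y_i;\theta)$ for the posterior density. EM \citep{dempster1977} alternates the E-step and the M-step
\[
\os(\theta)=\frac1n\sum_{i=1}^n\int S(z,y_i)\,p(z|y_i;\theta)\,\mu(dz),\qquad \op(s)=\arg\min_{\theta\in\Theta}L(s,\theta),
\]
where $L(s,\theta)=\Pen(\theta)+\psi(\theta)-\ip{s}{\phi(\theta)}$. Define the mean field and the Lyapunov function
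\[
h(s)=\os(\op(s))-s,\qquad V(s)=\overline{\mathcal L}(\op(s)).
\]
A random point $\hat s$ is \emph{$\epsilon$-stationary} if $\E\|h(\hat s)\|^2\le\epsilon$. Under our assumptions $\|h\|$ and $\|\nabla V\|$ agree up to constant factors.

When $n$ is large and the integrals have no closed form, the E-step is simulated. The unit of cost is then a \emph{posterior draw}: the algorithm selects $i$ and $\theta$ and receives a fresh $z\sim p(\cdot|y_i;\theta)$. We ask how many such draws an $\epsilon$-stationary point requires.

\subsection{Prior Work}

Incremental and online E-steps go back to \citet{neal1998} and \citet{cappe2009}. When conditional expectations are exact, variance reduction needs $O(n+n^{2/3}/\epsilon)$ of them \citep{karimi2019}, and SPIDER-EM needs $O(n+\sqrt n/\epsilon)$ \citep{fort2020}.

Simulated E-steps are the basis of Monte Carlo EM \citep{wei1990} and of SAEM \citep{delyon1999}. \citet{karimi2022} combine them with variance reduction. Their main theorems bound $\E\|\nabla V\|^2$ by $n^{2/3}/\sum_k\gamma_k$, where $\gamma_k$ are the stepsizes, times a sum of three terms: the initial gap, the accumulated Monte Carlo errors, and the accumulated discrepancy between their two sequences. Later work counts the draws explicitly. \citet{fort2023} obtain $O(\sqrt n/\epsilon^2)$ for 3P-SPIDER, and \citet{dieuleveut2023} obtain order $\epsilon^{-2}$ for SAEM.

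We use several existing ideas. Reweighting old draws is classical in Monte Carlo likelihood and EM \citep{geyer1994,levine2001}. Our estimator is a Rao--Blackwellized rejection sampler \citep{casella1996,douc2011} with a random truncation \citep{rhee2015}; see \citet{chopin2024} for related series in latent variable models. Our first algorithm applies the recursive momentum of \citet{cutkosky2019} to this estimator. \citet{hu2024} similarly combine debiasing and variance reduction for general biased oracles. Our uniform deviation bound follows the approach of \citet{maurer2016} and \citet{foster2018}.

The lower bounds of \citet{carmon2020} and \citet{arjevani2023} use chains of hidden directions. They concern gradient oracles, which need not have the form \eqref{eq:exp}. We adapt this idea, together with the two oppositely directed lanes by which \citet{hubacek2017} remove unwanted local optima.

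\subsection{Contributions}

\begin{itemize}
\item We give a two-timescale method with error $O(K^{-2/3})$ after $K$ iterations, each using $O(1)$ draws on average. The bound has no factor of $n$ and no residual term (Theorem~\ref{thm:tts}).
\item We give a recycling method that needs $O(1/\epsilon)$ draws, uniformly in $n$ and $d$ (Theorem~\ref{thm:rec}). In $n$ and $\epsilon$, this is smaller even than the SPIDER-EM count of \emph{exact} expectations.
\item We prove a lower bound for all algorithms based on posterior draws (Theorem~\ref{thm:low}). It shows that the constant in a dimension-free $1/\epsilon$ rate must be exponential in $\kappa$, and that $3/2$ is the best exponent compatible with polynomial constants.
\end{itemize}

Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:main} the results, and Section~\ref{sec:sketch} the ideas behind them. Complete proofs are in the Appendix. The letters $c,C$ denote positive universal constants that may change from line to line.

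\section{Stochastic EM Algorithms with Reusable Draws}\label{sec:alg}

Let $R$ be a bound on $\|S\|$, let $\Sset$ be the convex set in which the iterates lie, and let $\Pi$ be the Euclidean projection on $\Sset$. The natural parameter attached to $s$ is $\eta(s)=\phi(\op(s))$.

\subsection{Monte Carlo Integration over a Ball of Parameters}

Posteriors at two parameters are exponential tilts of each other, with an unknown normalizing constant for each observation. Self-normalized importance sampling would need many draws per observation to make its bias small. The following construction has no bias.

A \emph{packet of width $b\ge1$ at $\theta$} is generated as follows. Put $p=e^{-2b}$. Draw independently a uniform index $i$ and an integer $M\geq 1$ with $\PP(M\ge j)=(1-p)^{j-1}$. Make $M$ posterior draws at $(i,\theta)$, and call their statistics $X_1,\dots,X_M$. For $\|u\|\le b/R$ set
\begin{equation}\label{eq:packet}
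G(u)=\sum_{j=1}^M X_j\,\alpha_u(X_j)\prod_{l<j}\frac{1-\alpha_u(X_l)}{1-p},\qquad \alpha_u(x)=e^{\ip{u}{x}-b}\in[p,1].
\end{equation}
Then $G(\phi(\theta')-\phi(\theta))$ is unbiased for $\os(\theta')$ at every $\theta'$ in range (Lemma~\ref{lem:packet}). A \emph{bank of size $N$} is the average $\widehat G$ of $N$ independent packets.

\subsection{Two-Timescale and Recycling Methods}

Both methods maintain an estimate $\tS_k$ of $\os(\op(s_k))$ and update
\begin{equation}\label{eq:sa}
s_{k+1}=s_k+\gamma\hat h_k,\qquad \hat h_k=\Pi(\tS_k)-s_k.
\end{equation}
Both return a point $\hat s$ chosen uniformly among $s_0,\dots,s_{K-1}$. Algorithm~\ref{alg:tts} uses one packet to carry the estimate to the next iterate. Algorithm~\ref{alg:rec} stores banks and simulates only when none of them covers the current iterate.

\begin{algorithm}[h]
\caption{Two-timescale EM with packets}\label{alg:tts}
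\begin{algorithmic}[1]
\STATE \textbf{Input:} $s_0\in\Sset$, $K$, stepsizes $\gamma,\rho$.
\STATE Let $\tS_0$ be the mean statistic of $\lceil K^{1/3}\rceil$ draws at $\op(s_0)$, with independent uniform indices.
\FOR{$k=0,\dots,K-1$}
\STATE Compute $s_{k+1}$ by \eqref{eq:sa}, and set $u_k=\eta(s_{k+1})-\eta(s_k)$.
\STATE Generate a packet $G_k$ of width $1$ at $\op(s_k)$.
\STATE Set $\tS_{k+1}=G_k(u_k)+(1-\rho)(\tS_k-G_k(0))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Recycling EM}\label{alg:rec}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $s_0\in\Sset$, $K$, width $b$, size $N$, lifetime $m\le K$.
\FOR{$k=0,\dots,K-1$}
\STATE If no stored bank has its anchor within distance $b/R$ of $\eta(s_k)$, generate a bank of width $b$ and size $N$ at $\op(s_k)$, and store it with anchor $\eta(s_k)$.
\STATE Select a stored bank $\widehat G$ whose anchor $\eta'$ is within that distance. Set $\tS_k=\widehat G(\eta(s_k)-\eta')$.
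\STATE Discard this bank if it has now been used $m$ times.
\STATE Compute $s_{k+1}$ by \eqref{eq:sa} with $\gamma=1/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Finite Time Analysis}\label{sec:main}

\subsection{Assumptions and Intermediate Lemmas}

\begin{assumption}\label{a1}
For all $z$ and $i$, $\|S(z,y_i)\|\le R$. The set $\Sset\subset\{s:\|s\|\le R\}$ is closed and convex, and $\os(\op(s))\in\Sset$ for all $s\in\Sset$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $\phi,\psi,\Pen$ are $C^2$ on $\operatorname{int}\Theta$. For $s\in\Sset$, the function $L(s,\cdot)$ has a unique global minimizer $\op(s)\in\operatorname{int}\Theta$. This minimizer is continuous in $s$, and the Hessian $\mathrm H(s)=\nabla^2_\theta L(s,\op(s))$ is invertible.
\end{assumption}

Let $\mathrm J(s)$ be the Jacobian of $\phi$ at $\op(s)$, and put $B(s)=\mathrm J(s)\mathrm H(s)^{-1}\mathrm J(s)^\top$.

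\begin{assumption}\label{a3}
For all $s\in\Sset$, $\vmin I\preceq B(s)\preceq\vmax I$, where $\vmin>0$.
\end{assumption}

These correspond to the compactness, M-step and eigenvalue assumptions of \citet{karimi2022}. We require explicitly that $\Sset$ be convex and stable under the EM map, and that $S$ be bounded. Boundedness holds on their compact latent space whenever $S$ is continuous. We do not need their Lipschitz conditions on the posterior density or on $B$. Fix $\Delta\ge V(s_0)-\min_\Sset V$ and set
\[
\chi=\vmax/\vmin,\qquad \kappa=\max\{1,R^2\vmax\}.
\]
Uniformity in $n$ and $d$ always refers to fixed $R,\vmin,\vmax,\Delta$. We also use the convex function
\[
A(\eta)=\frac1n\sum_{i=1}^n\log\int\nu(z,y_i)e^{\ip{S(z,y_i)}{\eta}}\mu(dz),\qquad\text{for which}\quad\nabla A(\phi(\theta))=\os(\theta).
\]

The first lemma allows the errors to depend on the iterates in any way.

\begin{lemma}\label{lem:descent}
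Assume A\ref{a1}--A\ref{a3}. Then $\eta$ is $\vmax$-Lipschitz on $\Sset$ and $\nabla V=-Bh$. For any sequence \eqref{eq:sa} with $0<\gamma\le1/2$, put
\[
Q=\frac1K\sum_{k<K}\E\|\hat h_k\|^2,\qquad W=\frac1K\sum_{k<K}\E\|\tS_k-\os(\op(s_k))\|^2.
\]
Then
\[
Q\le\frac{4\Delta}{\gamma\vmin K}+4\chi W,\qquad \E\|h(\hat s)\|^2\le2Q+2W.
\]
\end{lemma}

\begin{lemma}\label{lem:packet}
Assume A\ref{a1}. A packet of width $b$ at $\theta$ uses $e^{2b}$ draws on average. For $\|u\|,\|u'\|\le b/R$,
\[
\E G(u)=\nabla A(\phi(\theta)+u),\qquad\|G(u)\|\le RM,\qquad\|G(u)-G(u')\|\le2R^2M^2\|u-u'\|.
\]
\end{lemma}

\begin{lemma}\label{lem:bank}
Assume A\ref{a1}. A bank of width $b$ and size $N$ at $\theta$ satisfies
\[
\E\sup_{\|u\|\le b/R}\|\widehat G(u)-\nabla A(\phi(\theta)+u)\|^2\le\sigma^2:=\frac{1700\,R^2b^2e^{8b}}{N}.
\]
\end{lemma}

\subsection{Global Convergence and Optimality}

By Lemma~\ref{lem:descent}, each bound on $\E\|h\|^2$ below gives a bound on $\E\|\nabla V\|^2$ after multiplication by $\vmax^2$.

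\begin{theorem}\label{thm:tts}
Assume A\ref{a1}--A\ref{a3}. There is a universal $c_0>0$ such that Algorithm~\ref{alg:tts} with $\rho=K^{-2/3}$ and $\gamma=c_0K^{-1/3}/(\kappa\sqrt\chi)$ uses at most $9K$ draws in expectation and satisfies
\[
\E\|h(\hat s)\|^2\le\frac{C}{K^{2/3}}\Big(\frac{\kappa\sqrt\chi\,\Delta}{\vmin}+\chi R^2\Big).
\]
\end{theorem}

Keeping the draws gives our main upper bound.

\begin{theorem}\label{thm:rec}
Assume A\ref{a1}--A\ref{a3}. Let $0<\epsilon\le R^2$ and $K=1+\lfloor64\Delta/(\vmin\epsilon)\rfloor$. For the parameters $(b,N,m)$ given in Appendix~\ref{app:rec}, Algorithm~\ref{alg:rec} returns an $\epsilon$-stationary point, and its expected number of posterior draws is at most
\[
\frac{C\chi R^2}{\epsilon}\,\min\Big\{1+\frac{\chi R\Delta}{\sqrt\epsilon},\ \ e^{22\kappa},\ \ (5\kappa)^{2d}\Big\}.
\]
\end{theorem}

For the converse, fix any $n\ge1$. Let $\mathcal M(\kappa_0,d_0)$ be the class of models and starting points that satisfy A\ref{a1}--A\ref{a3} with $R=\Delta=1$, $\chi\le1000$, $\kappa\le\kappa_0$ and $d\le d_0$. An algorithm is given $\Zset,S,\Theta,\phi,\psi,\Pen,\Sset,s_0$, and learns about $\nu$ only through posterior draws. It may be randomized and adaptive, with unlimited memory and computation. Let $\mathsf N(\epsilon,\kappa_0,d_0)$ be the infimum of the worst-case expected number of draws, over algorithms that return an $\epsilon$-stationary $\hat s\in\Sset$ on every member of the class.

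\begin{theorem}\label{thm:low}
There are universal $c,C>0$ such that, for all $\kappa_0,d_0\ge C$ and $0<\epsilon\le c$,
\[
\frac c\epsilon\min\Big\{\frac{\epsilon^{-1/2}}{\log^3(1/\epsilon)},\,e^{c\kappa_0},\,e^{cd_0}\Big\}\le\mathsf N(\epsilon,\kappa_0,d_0)\le\frac C\epsilon\min\Big\{\epsilon^{-1/2},\,e^{22\kappa_0},\,(5\kappa_0)^{2d_0}\Big\}.
\]
\end{theorem}

\noindent\textbf{Remarks.}
(i) For fixed $\kappa_0$ the complexity is $\Theta(1/\epsilon)$. It is $\epsilon^{-1-o(1)}$ as long as $\kappa_0=o(\log(1/\epsilon))$. It is $\epsilon^{-3/2}$, up to a factor $\log^3(1/\epsilon)$, once $\kappa_0$ and $d_0$ exceed a constant multiple of $\log(1/\epsilon)$.

(ii) Theorem~\ref{thm:rec} counts draws. Algorithm~\ref{alg:rec} makes $O(1/\epsilon)$ M-steps and projections, but reweighting the banks costs $O(d\epsilon^{-2})$ arithmetic operations. Apart from its M-step and projection, an iteration of Algorithm~\ref{alg:tts} takes $O(d)$ expected operations and memory.

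(iii) Exact sampling can be relaxed. Suppose that each draw, given the past, is within total variation distance $\zeta$ of the posterior. Couple the run with an exact run that uses $N_0$ draws on average. The two differ with probability at most $\zeta N_0$. Hence $\E\|h(\hat s)\|^2$ increases by at most $4R^2\zeta N_0$, and the expected number of banks by at most $K\zeta N_0$. For Markov kernels that converge geometrically, uniformly in $i$, $\theta$ and the initial state, $O(\epsilon^{-1}\log(1/\epsilon))$ transitions therefore suffice.

\section{Proof Sketches}\label{sec:sketch}

\subsection{Proof of Theorem~\ref{thm:tts}}
A packet is unbiased and Lipschitz in $u$. The noise added to $\tS_k$ at each step thus has second moment $O(\gamma^2\|\hat h_k\|^2+\rho^2)$. When $\gamma^2$ is a small multiple of $\rho$, the decrease of $V$ absorbs the first term.

\subsection{Proof of Theorem~\ref{thm:rec}}
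A bank of size $O(1/\epsilon)$ is accurate on a whole ball, including at iterates that depend on it. It remains to count banks. One bank of width $2\kappa$ covers every iterate. Banks of width $1$ can be counted by packing, or by the length of the trajectory, which is $O(\epsilon^{-1/2})$.

\subsection{Proof of Theorem~\ref{thm:low}}
We hide a chain of $H$ overlapping balls in dimension $O(\log H)$, and build a likelihood whose nearly stationary points all lie over the last ball. The likelihood varies by $O(a)$ overall. Over each ball, a slope of order $a/H$ points to the next one. Detecting this slope takes order $H^2/a^2$ draws, and searching for later balls blindly is slower. The total is of order $H^3/a^2$, while $\epsilon$ is of order $a^2/(H\log H)^2$.

\section{Conclusion}

With bounded statistics, a simulated E-step can reach $\epsilon$-stationarity with $O(1/\epsilon)$ draws in total, the order needed to estimate a single posterior mean. The exponential constant in the dimension-free bound is necessary. Our bounds leave open the factor $\log^3(1/\epsilon)$, the constants in the exponents, and a factor $\log\kappa$ in the exponent of the dimension term. The lower bound does not cover methods that evaluate $\nu$ directly. We have not optimized numerical constants and report no experiments.

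\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:descent}}

The M-step satisfies $\nabla(\psi+\Pen)(\op(s))=\mathrm J(s)^\top s$. By the implicit function theorem, $\op$ has Jacobian $\mathrm H^{-1}\mathrm J^\top$. Hence $\eta$ has Jacobian $B$, and $\Psi=(\psi+\Pen)\circ\op$ has gradient $B(s)s$. Since $V=\Psi-A\circ\eta$, the first two claims follow. The identity $\nabla V=-Bh$ is due to \citet{delyon1999}.

Put $e_k=\hat h_k-h(s_k)$ and $B_t=B(s_k+t\hat h_k)$. By convexity of $A$,
\begin{align*}
V(s_{k+1})-V(s_k)&\le\Psi(s_{k+1})-\Psi(s_k)-\ip{\os(\op(s_k))}{\eta(s_{k+1})-\eta(s_k)}\\
&=\int_0^\gamma\ip{e_k-(1-t)\hat h_k}{B_t\hat h_k}\,dt
\ \le\ -\frac{\gamma\vmin}4\|\hat h_k\|^2+\gamma\vmax\|e_k\|^2.
\end{align*}
The last step uses $t\le1/2$ and $\ip{e}{B_t\hat h}\le\ip{e}{B_te}+\frac14\ip{\hat h}{B_t\hat h}$. The projection is nonexpansive and fixes $\os(\op(s_k))$, so $\|e_k\|\le\|\tS_k-\os(\op(s_k))\|$. Summing over $k$ gives the bound on $Q$. The last claim follows from $h(s_k)=\hat h_k-e_k$.\qed

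\subsection{Proof of Lemma~\ref{lem:packet}}

The geometric variable $M$ has $\E M=1/p$ and $\E M^k\le k!/p^k$. Let $\E_i$ denote expectation given the index $i$. The factor $\PP(M\ge j)$ cancels the denominators in the $j$th term of \eqref{eq:packet}, so
\[
\E_iG(u)=\sum_{j\ge1}\E_i[X_1\alpha_u(X_1)]\big(1-\E_i\alpha_u(X_1)\big)^{j-1}=\frac{\E_i[X_1e^{\ip{u}{X_1}}]}{\E_i[e^{\ip{u}{X_1}}]}.
\]
Averaging over $i$ gives $\nabla A(\phi(\theta)+u)$.

Write $G(u)=\sum_{j\le M}\omega_j(u)X_j$. The weight $\omega_j$ is a product of $j$ factors in $[0,1]$, and the $l$th factor is a $2$-Lipschitz function of $\ip{u}{X_l}\in[-b,b]$. Therefore
\begin{equation}\label{eq:weights}
0\le\omega_j(u)\le1,\qquad|\omega_j(u)-\omega_j(u')|\le2\sum_{l\le M}|\ip{u-u'}{X_l}|.
\end{equation}
This gives both remaining bounds.\qed

\subsection{Proof of Lemma~\ref{lem:bank}}

Let $\mathcal E$ be the supremum of the unsquared error, and index the packets by $r=1,\dots,N$. Symmetrization and the comparison of Rademacher with Gaussian averages give
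\[
\E\mathcal E\le\frac{\sqrt{2\pi}}N\,\E\sup_{\|u\|\le b/R,\ \|v\|\le1}\ \sum_r\xi_r\ip{v}{G_r(u)},
\]
where the $\xi_r$ are independent standard normal variables. By \eqref{eq:weights} and Cauchy--Schwarz, each packet satisfies
\[
\big(\ip{v}{G(u)}-\ip{v'}{G(u')}\big)^2\le2M\sum_{j\le M}\ip{v-v'}{X_j}^2+8R^2M^3\sum_{j\le M}\ip{u-u'}{X_j}^2.
\]
The Sudakov--Fernique inequality says that, of two centered Gaussian processes, the one with larger mean square increments has the larger expected supremum. Conditionally on the packets, we may therefore replace the process above by
\[
\sum_r\sum_{j\le M_r}\Big(\sqrt{2M_r}\,\xi_{rj}\ip{v}{X_{rj}}+\sqrt8\,RM_r^{3/2}\xi'_{rj}\ip{u}{X_{rj}}\Big),
\]
with independent standard normal $\xi_{rj},\xi'_{rj}$. Its conditional expected supremum is at most $R(2\sum_rM_r^2)^{1/2}+bR(8\sum_rM_r^4)^{1/2}$. By Jensen's inequality and the moment bounds on $M$, this has mean at most $16bR\sqrt N/p^2$. Thus $(\E\mathcal E)^2\le512\pi\, b^2R^2/(p^4N)$.

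Replacing one packet by an independent copy changes $\mathcal E$ by at most $R(M+M')/N$. The Efron--Stein inequality gives $\operatorname{Var}\mathcal E\le R^2\E(M+M')^2/(2N)\le4R^2/(p^2N)$. Since $512\pi+4<1700$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:tts}}

Put $C_1=192e^8$ and $c_0=(8C_1)^{-1/2}$. Then $\gamma\le1/(2\kappa)$, so $\|u_k\|\le\gamma\vmax\|\hat h_k\|\le1/R$ and $G_k(u_k)$ is defined. The expected number of draws is $e^2K+\lceil K^{1/3}\rceil\le9K$.

Let $\varepsilon_k=\tS_k-\os(\op(s_k))$, so that $\E\|\varepsilon_0\|^2\le R^2K^{-1/3}$. The vector $u_k$ is determined before $G_k$ is drawn. By Lemma~\ref{lem:packet}, $\varepsilon_{k+1}-(1-\rho)\varepsilon_k$ is the conditionally centered version of $G_k(u_k)-G_k(0)+\rho G_k(0)$. Its conditional second moment is at most $8R^4\|u_k\|^2\E M^4+2\rho^2R^2\E M^2$. Hence
\[
\E\|\varepsilon_{k+1}\|^2\le(1-\rho)\E\|\varepsilon_k\|^2+C_1\big(\kappa^2\gamma^2\E\|\hat h_k\|^2+\rho^2R^2\big).
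\]
Summing over $k<K$ and dividing by $\rho K$ gives $W\le(1+C_1)R^2K^{-2/3}+Q/(8\chi)$. Lemma~\ref{lem:descent} then yields
\[
Q\le\frac{8\Delta}{\gamma\vmin K}+8\chi(1+C_1)R^2K^{-2/3}.
\]
Substituting these two bounds in $\E\|h(\hat s)\|^2\le2Q+2W$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

Let $J\le K$ be the number of banks generated. The decision to generate a bank, and its anchor, are determined before its packets are drawn. The expected number of draws is therefore $Ne^{2b}\E J$. Applying Lemma~\ref{lem:bank} conditionally at each iteration, the squared uniform errors of all banks have expected sum at most $\sigma^2\E J$. Each bank is used at most $m$ times. Together with Lemma~\ref{lem:descent}, this gives
\begin{equation}\label{eq:QW}
W\le\sigma^2\,\frac{m\,\E J}K,\qquad Q\le\frac\epsilon8+4\chi W.
\end{equation}
It suffices to show $W\le\epsilon/(32\chi)$, since then $2Q+2W\le\epsilon$. We give three choices of parameters, one for each term of the minimum. In each, $N$ is the smallest integer meeting the stated bound on $\sigma^2$.

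\emph{One wide bank.} Take $b=2\kappa$, $m=K$ and $\sigma^2\le\epsilon/(32\chi)$. Since $\|\eta(s_k)-\eta(s_0)\|\le2R\vmax\le b/R$, we have $J=1$. The cost is at most $C\chi R^2b^2e^{10b}/\epsilon\le C\chi R^2e^{22\kappa}/\epsilon$.

\emph{Packing.} Take $b=1$, $m=K$ and $\sigma^2\le\epsilon/(32\chi J_0)$, where $J_0=(5\kappa)^d$. The anchors are more than $1/R$ apart and lie in a ball of radius $2\kappa/R$. Comparing volumes gives $J\le(1+4\kappa)^d\le J_0$. The cost is at most $C\chi R^2J_0^2/\epsilon$.

\emph{Path length.} Take $b=1$, $\sigma^2\le\epsilon/(100\chi)$ and $m=\min\{K,\lceil m_0\rceil\}$, where $m_0=1/(R\vmax\sqrt\epsilon)$. Between two consecutive generations, either the earlier bank is discarded or $\eta(s_k)$ travels more than $1/R$. At most $K/m$ banks are discarded, so
\[
J\le1+\frac Km+\frac{R\vmax}2\sum_{k<K}\|\hat h_k\|.
\]
If $m\ge2$, then $m\le2m_0$, and Cauchy--Schwarz gives $m\E J/K\le2+\sqrt{Q/\epsilon}$. This also holds for $m=1$, because $J\le K$. Now \eqref{eq:QW} gives
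\[
Q/\epsilon\le\tfrac18+\tfrac1{25}\big(2+\sqrt{Q/\epsilon}\big),
\]
which forces $Q\le\epsilon$. Thus $\E J\le3K/m$ and $W\le3\epsilon/(100\chi)\le\epsilon/(32\chi)$. If $m=K$, then $\E J\le3$. Otherwise $K\ge2$, so $K\le128\Delta/(\vmin\epsilon)$ and $K/m\le K/m_0\le128\chi R\Delta/\sqrt\epsilon$. The cost is at most $C\chi R^2\epsilon^{-1}(1+\chi R\Delta/\sqrt\epsilon)$.\qed

\section{Proof of the Lower Bound}

Fix an integer $H\ge2$ and an amplitude $a\in(0,1]$. With $C_2$ a sufficiently large universal constant, put
\[
\delta=\frac1{1000(H+1)},\qquad D=\lceil C_2\log H\rceil,\qquad d=D+1,\qquad\lambda=4d.
\]
Write $z=(x,\tau)\in\R^D\times\R$, and let $\Zset=\{\|z\|\le400\}$.

Draw \emph{keys} $w_{-1},\dots,w_{H+1}$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Call them \emph{good} if $|\ip{w_t}{w_l}|\le1/100$ for all $t\ne l$. By Hoeffding's inequality, this has probability at least $1-(H+3)^2e^{-D/20000}\ge1/2$. For $0\le t\le H+1$ set
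\[
c_t=70(w_{t-1}+w_t),\qquad r_t(x)=\|x-c_t\|.
\]
In this appendix $c_t$ always denotes one of these centers. We have $\|c_t\|\le140$, and for good keys
\begin{equation}\label{eq:sep}
\|c_t-c_{t+1}\|\le100,\qquad\|c_t-c_l\|>130\ \ (|t-l|\ge2),\qquad r_t(x)\le65\ \Rightarrow\ \ip{x}{w_t}\ge4.
\end{equation}
These follow from $70\sqrt{2.02}<100$, $70\sqrt{3.88}>130$ and $70\cdot0.99-65>4$.

\subsection{A chain with no other stationary points}

For $0\le t\le H$ with the sign $+$, and $1\le t\le H$ with the sign $-$, define
\begin{equation}\label{eq:U}
U_t^\pm(x)=\delta\Big(\pm1000\,t-\max\big\{r_{t\pm1}(x),\,50(r_t(x)-50)\big\}\Big)-500\,(r_t(x)-60)_+.
\end{equation}
Define the \emph{cells} $F_0,\dots,F_H$ and the \emph{background} $F_*$ by
\begin{gather*}
F_0(z)=U_0^+(x)-|\tau|,\qquad F_t(z)=\min\{U_t^+(x)-|\tau|,\ U_t^-(x)+30-4\tau\}\quad(t\ge1),\\
F_*(z)=-40-4|\tau-30|-\delta\,r_0(x)/1000.
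\end{gather*}
All these pieces are concave, and $F=\max\{F_*,F_0,\dots,F_H\}$ is $600$-Lipschitz. Ascent leads forward along the chain for small $\tau$, and backward where the cells meet the background.

For any keys of norm at most $1$, and $\|z\|\le401$, we have
\begin{equation}\label{eq:range}
-1765\le-41-4|\tau-30|\le F_*(z)\le-40,\qquad F(z)\le1,\qquad r_t(x)>64\ \Rightarrow\ F_t(z)<F_*(z).
\end{equation}

\begin{lemma}\label{lem:geom}
Let the keys be good, and let $z=(x,\tau)\in\Zset$ satisfy $r_H(x)>65$. There is a point $z^\star$ with $\|z^\star\|\le250$ such that $v=z^\star-z$ satisfies
\[
F(z'+\alpha v)\ge F(z')+\alpha\delta/20\qquad\text{whenever }\|z'-z\|\le1\text{ and }0\le\alpha\le1.
\]
\end{lemma}

\begin{proof}
We record four consequences of \eqref{eq:sep}. In each, ``the maximum'' is the one inside \eqref{eq:U}.
\begin{itemize}
\item[(P1)] If $r_t(x')\le58$, the maximum is at most $400$. Hence $U_t^\pm(x')\ge-1$, $U_t^+(x')>U_l^+(x')$ for $l<t$, and $U_t^-(x')>U_l^-(x')$ for $l>t$.
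\item[(P2)] If $r_t(x')\ge56$ and $r_t(x'')\le51$, then $U_t^\pm(x'')\ge U_t^\pm(x')+\delta$ for both signs. Indeed, the maximum falls from at least $300$ to at most $151$.
\item[(P3)] Fix a sign. If $r_{t\pm1}(x')\ge56$ and $r_t(x''),r_{t\pm1}(x'')\le51$, the same inequality holds for that sign. Here the maximum falls from at least $56$ to at most $51$.
\item[(P4)] If $t\ge1$ and $r_t(x')\le66$, the maximum is at most $800$, so $|U_t^+(x')-U_t^-(x')|\le2$. Hence $F_t(x',\tau')$ equals its $+$ branch for $\tau'\le9$ and its $-$ branch for $\tau'\ge11$.
\end{itemize}

Call a piece \emph{active} if it equals $F$ somewhere in the unit ball around $z$. By concavity, it suffices that every active piece gain at least $\delta/20$ from $z'$ to $z'+v$, for all $z'=(x',\tau')$ in that ball. Note that $z'+v$ is within distance $1$ of $z^\star$.

Let $I=\{0\le t\le H:r_t(x)\le65\}$. By \eqref{eq:range}, cells outside $I$ are inactive. By \eqref{eq:sep}, $I$ is empty, a singleton, or a consecutive pair. Also $H\notin I$, and $\|x\|\le205$ if $I\ne\emptyset$. In particular, every $z^\star$ below has norm at most $250$.

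\emph{Case 1: $|\tau-30|\le3$.} For $t\ge1$ and $\tau'\ge26$ we have $F_t(z')\le30-4\tau'<F_*(z')$. So only $F_0$ and $F_*$ can be active. If $r_0(x)\le57$, then $F_0\ge-35>F_*$ on the ball, and $z^\star=(x,\tau-1)$ gives a gain of $1$. Otherwise take $z^\star=(c_0,\tau)$. Then $F_0$ gains at least $\delta$ by (P2), and $F_*$ gains at least $55\delta/1000$.

\emph{Case 2: $|\tau-30|>3$ and $I=\emptyset$.} Only $F_*$ is active. With $z^\star=(0,30)$, it rises from at most $-48$ to at least $-45$.

\emph{Case 3: $I\ne\emptyset$, and $\tau>33$ or $\tau<-3$.} Take $z^\star=(x,30)$ or $z^\star=(x,0)$, respectively. The background and the cells of $I$ gain at least $1$. For $\tau<-3$ this uses (P4).

\emph{Case 4: $7<\tau<27$, and $r_t(x)\le57$ for some $t\in I$, where $t=0$ or $\tau<13$.} By (P1), $F_t\ge-29>F_*$ on the ball, so the background is inactive. With $z^\star=(x,\tau-1)$, every cell gains at least $1$.

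\emph{Case 5: all remaining points.} Here $I\ne\emptyset$ and $-3\le\tau<27$. We first find $x^\star$ such that the translation by $(x^\star-x,0)$ raises every active cell by at least $\delta$. Let $\bar c$ be the mean of the centers indexed by $I$. It is within distance $50$ of each of them.
\begin{itemize}
\item Suppose $\tau\le7$, so that only $+$ branches matter, by (P4). Let $t=\max I$. If $r_t(x)\le57$, no other cell is active, by (P1). Take $x^\star=(c_t+c_{t+1})/2$ and apply (P3), using $t+1\notin I$. If $r_t(x)>57$, take $x^\star=\bar c$. Apply (P2) to cell $t$, and (P3) to cell $t-1$ if $t-1\in I$.
\item Suppose $7<\tau<13$. As Case 4 is excluded, $r_t(x)>57$ for all $t\in I$. Take $x^\star=\bar c$ and apply (P2).
\item Suppose $\tau\ge13$, so that cells other than $F_0$ use their $-$ branch. Let $t=\min I$. If $r_t(x)\le57$, then $t\ge1$ because Case 4 is excluded, and no other cell is active, by (P1). Take $x^\star=(c_{t-1}+c_t)/2$ and apply (P3), using $t-1\notin I$. If $r_t(x)>57$, take $x^\star=\bar c$. Apply (P2) to cell $t$, and (P3) to cell $t+1$ if $t+1\in I$.
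\end{itemize}
In each situation $\|x^\star-x\|\le115$. Set $z^\star=(x^\star,\tau+\delta/8)$. Cells are $4$-Lipschitz in $\tau$, so the active ones still gain at least $\delta/2$. Since $\tau'+\delta/8<30$, the background gains at least $\delta/2-115\delta/1000>\delta/20$.
\end{proof}

\subsection{The latent variable model}

Let $\Theta=\Zset$. The latent variable has law $\mathsf Q_\theta$, defined as $\mathcal N(\theta,\lambda^{-1}I)$ conditioned on $\Zset$. The observation is binary, with
\[
\PP(y=1\mid z)=\pi(z):=\frac12+\frac{aF(z)}{12000}\in\Big[\frac13,\frac23\Big].
\]
All the $y_i$ equal $1$. This model has the form \eqref{eq:exp} with $\nu(z,1)=\pi(z)e^{-\lambda\|z\|^2/2}$ and
\[
S=\frac z{400},\qquad\phi(\theta)=400\lambda\theta,\qquad\psi(\theta)=\log\int_\Zset e^{\lambda\ip{\theta}{z}-\lambda\|z\|^2/2}dz.
\]
Take $\Pen=\lambda\Omega$ with $\Omega(\theta)=(\|\theta\|-300)_+^4$. Let $\Sset$ be the unit ball and $s_0=0$. Only $\nu$ depends on the keys.

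\begin{lemma}\label{lem:model}
This model satisfies A\ref{a1}--A\ref{a3} with $R=\Delta=1$, $\chi\le604$ and $\kappa\le2\cdot400^2\lambda$. There is a universal $c_\star>0$ with the following property. If the keys are good, $s\in\Sset$ and $\|h(s)\|<c_\star a\delta/\lambda$, then $\op(s)=(x,\tau)$ satisfies $r_H(x)\le65$.
\end{lemma}

\begin{proof}
A\ref{a1} is immediate. On $\R^d$, the function $L(s,\cdot)$ is coercive with positive definite Hessian. Its minimizer $\theta$ solves $\nabla\psi(\theta)+\lambda\nabla\Omega(\theta)=400\lambda s$. As $\psi$ is even and convex, $\ip{\nabla\psi(\theta)}{\theta}\ge0$. It follows that $4(\|\theta\|-300)_+^3\le400$, so $\|\theta\|\le305$. This proves A\ref{a2}. Since $\op(0)=0$ and $g(1;\cdot)\in[1/3,2/3]$, the initial gap is at most $\log2$.

Let $\xi\sim\mathcal N(0,\lambda^{-1}I)$. A Chernoff bound gives $\PP(\|\xi\|>1)\le2^{d/2}e^{-\lambda/4}\le e^{-\lambda/8}$. For $\|\theta\|\le305$, $\mathsf Q_\theta$ is therefore the law of $\theta+\xi$ conditioned on an event $E$ with $\PP(E^c)\le e^{-\lambda/8}$. By Cauchy--Schwarz, $|\E[Y|E]-\E Y|\le Ce^{-\lambda/16}\|Y\|_{L^2}$. Applying this to $X$, $Y$ and $XY$ gives
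\begin{equation}\label{eq:cov}
|\Cov(X,Y\mid E)-\Cov(X,Y)|\le Ce^{-\lambda/16}\|X\|_{L^4}\|Y\|_{L^4}.
\end{equation}
In particular, for $C_2$ large, the covariance matrix $\Sigma_\theta$ of $\mathsf Q_\theta$ satisfies $I/2\preceq\lambda\Sigma_\theta\preceq2I$. Also $0\preceq\nabla^2\Omega(\theta)\preceq300I$. At $\theta=\op(s)$ we have
\[
B(s)=400^2\lambda\big(\lambda\Sigma_\theta+\nabla^2\Omega(\theta)\big)^{-1},
\]
which proves A\ref{a3} with the stated constants.

Now suppose that $\theta=\op(s)=(x,\tau)$ has $r_H(x)>65$. Take $z^\star$ and $v$ from Lemma~\ref{lem:geom} at $z=\theta$, so that $\|v\|\le555$. Using that lemma on $\{\|\xi\|\le1\}$ and the Lipschitz bound elsewhere,
\[
\lambda\Cov\big(F(\theta+\xi),\ip{v}{\xi}\big)=\partial_v\,\E F(\theta+\xi)\ge\delta/20-Ce^{-\lambda/8}.
\]
The derivative $\partial_v\int F\,d\mathsf Q_\theta$ equals $\lambda$ times the same covariance conditioned on $E$. By \eqref{eq:cov}, it is at least $\delta/20-C\lambda e^{-\lambda/16}$, which exceeds $\delta/40$ for $C_2$ large. Moreover, convexity gives $\partial_v\Omega(\theta)\le\Omega(z^\star)-\Omega(\theta)\le0$. Since $g\le1$, we obtain $-\partial_v\overline{\mathcal L}(\theta)\ge a\delta/480000$. Finally $\nabla\overline{\mathcal L}(\theta)=-400\lambda h(s)$, so $\|h(s)\|\ge c_\star a\delta/\lambda$.
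\end{proof}

\subsection{The cost of finding the last cell}

The \emph{level} $\ell(z)$ of $z\in\Zset$ is the largest $t\in\{1,\dots,H\}$ with $\ip{x}{w_t}\ge4$, or $0$ if there is none. For arbitrary keys define
\[
\tilde\pi(z)=\frac12+\frac a{12000}\max\{F_*(z),F_0(z),\dots,F_{\ell(z)}(z)\}\in\Big[\frac13,\frac23\Big].
\]
For good keys, $\tilde\pi=\pi$ by \eqref{eq:sep} and \eqref{eq:range}. A \emph{coin query} at $z\in\Zset$ returns a fresh Bernoulli variable with mean $\tilde\pi(z)$.

\begin{lemma}\label{lem:info}
A randomized procedure that makes at most $H^3/a^2$ adaptive coin queries outputs a point of level $H$ with probability at most $1/25$. The probability includes the choice of the keys.
\end{lemma}

\begin{proof}
Set $\beta=10^{-4}$ and
\[
j_0=\lceil\beta/a^2\rceil,\qquad j_1=\lfloor\beta/(a\delta)^2\rfloor,\qquad j_2=\lfloor(H-1)j_1/2\rfloor.
\]
Since $\beta/\delta^2=100(H+1)^2$, we have $j_2\ge12H^3/a^2\ge H^3/a^2+j_0$. Let the procedure query its output repeatedly until it has made $j_2$ queries in all. Let $T_t$ be the index of the $j_0$th query of level at least $t$, or $\infty$ if there is none. Then $T_1\le\dots\le T_H$, and an output of level $H$ implies $T_H\le j_2$.

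Fix $1\le t<H$, and let $E_t=\{T_{t+1}\le\min(j_2,T_t+j_1)\}$. Define a reference law $\PP_t$ as follows. The keys have the same distribution as before, but the coins use the function $\tilde\pi_t$ obtained from $\tilde\pi$ by replacing $w_{t+1},\dots,w_{H+1}$ with $0$. The levels $\ell(z)$ and the times $T_l$ below refer to the true keys.

Under $\PP_t$, the queries are independent of $w_{t+1},\dots,w_H$. Since $\|x\|\le400$, Hoeffding's inequality shows that each query has level above $t$ with probability at most $He^{-D/20000}$. By Markov's inequality, for $C_2$ large,
\[
\PP_t(E_t)\le\PP_t(T_{t+1}\le j_2)\le\frac{j_2}{j_0}He^{-D/20000}\le\frac{H^2}{\delta^2}e^{-D/20000}\le0.007.
\]

Next we compare $\PP$ with $\PP_t$. Two coins with means $q,q'\in[1/3,2/3]$ have Kullback--Leibler divergence at most $\frac92(q-q')^2$. The cell $F_l$ involves no key beyond $w_{l+1}$, and it involves $w_{l+1}$ only through $r_{l+1}$ in \eqref{eq:U}. Consequently:
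\begin{itemize}
\item if $\ell(z)<t$, then $\tilde\pi(z)=\tilde\pi_t(z)$;
\item if $\ell(z)=t$, the means differ by at most $70a\delta/12000$, and the divergence is at most $a^2\delta^2$;
\item if $\ell(z)>t$, the means differ by at most $1766a/12000$, and the divergence is at most $a^2$.
\end{itemize}
Condition on the keys and on the internal randomness of the procedure. Stop just before the answer to query number $\min(j_2,T_t+j_1,T_{t+1})$. Each query is determined by the earlier answers, so this is a stopping rule, and the stopped transcript determines whether $E_t$ occurs. Among the answered queries, at most $j_0-1$ have level above $t$, and at most $j_0-1+j_1$ have level $t$. By the chain rule, the divergence between the stopped transcripts is at most
\[
(j_0-1)a^2+(j_0-1+j_1)a^2\delta^2\le3\beta.
\]
Pinsker's inequality gives $\PP(E_t)\le0.007+\sqrt{3\beta/2}\le1/50$.

If $T_H\le j_2$, the $H-1$ gaps $T_{t+1}-T_t$ sum to at most $(H-1)j_1/2$. At least half of the events $E_t$ then occur. Markov's inequality gives $\PP(T_H\le j_2)\le1/25$.
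\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

The upper bound follows from Theorem~\ref{thm:rec}. For the lower bound, take
\[
H=\Big\lfloor\min\Big\{e^{c'\kappa_0},\ e^{c'd_0},\ \frac{c'\epsilon^{-1/2}}{\log(1/\epsilon)}\Big\}\Big\rfloor,\qquad a=\frac{2\lambda\sqrt\epsilon}{c_\star\delta}.
\]
Both $d$ and $\lambda$ are $O(\log H)$. A small universal $c'$ therefore ensures that $d\le d_0$, $\kappa\le\kappa_0$ and $a\le1$. We have $H\ge2$ once $\kappa_0$, $d_0$ and $1/\epsilon$ exceed a universal constant. By Lemma~\ref{lem:model}, the model belongs to $\mathcal M(\kappa_0,d_0)$.

Suppose an algorithm returns an $\epsilon$-stationary point on this class with at most $N_0\le H^3/(12a^2)$ expected draws. Simulate a draw at $\theta$ by proposing $z\sim\mathsf Q_\theta$, making a coin query at $z$, and repeating until the coin shows $1$. The proposal law does not involve the keys. For good keys, the accepted point has law proportional to $\pi\,d\mathsf Q_\theta$, which is the posterior. Each draw takes at most $3$ queries in conditional expectation. Output $\op(\hat s)$ if the simulation ends within $H^3/a^2$ queries, and output $0$ otherwise.

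Fix good keys. By Markov's inequality, the untruncated simulation exceeds the query budget with probability at most $1/4$. Likewise, $\|h(\hat s)\|\ge2\sqrt\epsilon=c_\star a\delta/\lambda$ with probability at most $1/4$. Outside these two events, the output has level $H$, by Lemma~\ref{lem:model} and \eqref{eq:sep}. The keys are good with probability at least $1/2$, so the procedure succeeds with probability at least $1/4$. This contradicts Lemma~\ref{lem:info}. Hence
\[
\mathsf N(\epsilon,\kappa_0,d_0)\ge\frac{H^3}{12a^2}\ge\frac{cH}{\epsilon\log^2H}.
\]
If one of the first two terms attains the minimum defining $H$, use $H/\log^2H\ge c\sqrt H$. If the third does, use $\log H\le\log(1/\epsilon)$. In either case the stated lower bound follows.\qed

\end{document}
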